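# A Power Law for the Gap Between Standard and Strong $K$-Step Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard $K$-step opacity allows each recent secret visit to be denied by a different run, whereas strong $K$-step opacity requires one run to deny them all. We ask how many runs are needed. The systems considered are nondeterministic finite-state automata whose unobservable transitions do not change the secrecy status of the state. Up to a factor of the number of non-secret states, this *alibi number* is the reciprocal of the *deniability*, the least error probability that an intruder can guarantee by accusing a randomly chosen instant. For every $n$-state system that is infinite-step opaque in the standard sense, we prove that the alibi number is $\Theta(K^\alpha)$, where $\alpha$ is rational and either equals $0$ or lies in $[1/n,1]$. Every rational in $[0,1]$ occurs as the exponent of some system. The exponent is computable in polynomial space, and deciding whether it is $0$ is PSPACE-complete. Finally, for every rational $\theta\in(0,1)$, it is undecidable whether the deniability is at least $\theta$ for all $K$. Hence the known upper bounds on $K$ for the two notions have no computable counterpart at these intermediate levels.

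## I. Introduction

A discrete-event system is opaque if an intruder who knows its model and sees some of its events cannot establish that a secret has occurred [1]. When secrets lose their value with time, only the last $K$ observable steps need protection. There are two established ways of requiring this. Standard $K$-step opacity ($K$-SO) [2] asks that each recent instant be non-secret on some run consistent with the observation. Requiring this for all $K$ gives standard infinite-step opacity (Inf-SO) [3]. Strong $K$-step opacity ($K$-SSO) [4], [5] asks for a single consistent run that is non-secret at all recent instants.

Han, Zhang, and Li [6] formulated $K$-SSO for nondeterministic automata and verified it with a concurrent composition that is independent of $K$. They also proved that the verdict no longer changes once $K$ reaches $|\hat X|2^{|X\setminus X_S|}-1$, where $\hat X$ is the set of states reachable from the secret set $X_S$. The corresponding bound for $K$-SO is $2^{|X|}-2$ [7]. Other work reduces the verification of the strong notion to that of the standard one [8], places both in a language-based framework [9], and treats enforcement [10].

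These results say whether each property holds. They do not say how far a $K$-SO system is from being $K$-SSO. A system that can always deny everything with two runs is classified together with one that needs $K+1$ runs. Yet in the second system, as we shall see, an intruder can point to an instant that is almost certainly secret when $K$ is large. This suggests two questions, which to our knowledge have not been studied. *How many runs does a system need? Does this number, like the two properties, stop depending on $K$?*

We answer both for automata whose unobservable transitions preserve secrecy status. Remark 3.2 explains what remains true without this assumption. The contributions are the following.

- We define the alibi number $c_G(K)$ and the deniability $d_G(K)$. The properties $K$-SSO and $K$-SO are the conditions $d_G(K)=1$ and $d_G(K)>0$, respectively. The numbers $c_G(K)$ and $1/d_G(K)$ differ by a factor of at most $|X\setminus X_S|$.
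- For every Inf-SO system with $n$ states, we prove that
$$2^{-O(n^2)}(K+1)^{\alpha}\le 1/d_G(K)\le c_G(K)\le 2^{O(n^3)}(K+1)^{\alpha}$$
for a rational $\alpha\in\{0\}\cup[1/n,1]$. Every rational in $[0,1]$ occurs, and the gap $1/n$ is optimal up to a factor of $3$. We compute $\alpha$ in polynomial space and show that testing $\alpha=0$ is PSPACE-complete.
- The bound of [6] extends to every integer threshold on $c_G(K)$. In contrast, no computable bound on $K$ exists for the requirement $d_G(K)\ge\theta$, for any rational $\theta\in(0,1)$.

Quantitative notions of opacity have been studied for systems with given transition probabilities [11]–[13], where threshold problems can be undecidable [12]. Our quantities need no probabilities in the model.

The closest techniques come from max-plus automata. Colcombet, Daviaud, and Zuleger [14] proved that the length of the longest word of value at most $t$, when finite, grows as a computable rational power of $t$. We borrow their strategy of replacing arbitrary words by nested repetitions and optimizing the exponents. Daviaud, Purser, and Tcheng [15] used nested witnesses to decide in polynomial space whether one max-plus automaton is big-O of another. Their theorem gives another route to the polynomial-space test for $\inf_K d_G(K)>0$. Neither result states the rate needed here, because our intruder assigns arbitrary real weights to instants, while $K$ limits only the number of instants. Both rely on factorization forests [16]. We use instead a rank argument that needs only $n$ nested repetitions, which yields the gap $1/n$ and the singly exponential constants. The greedy cutting in this argument is a standard device; a similar one, together with integral flows, appears in [17].

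Section II fixes the notation. Section III introduces the two quantities, proves the power law, and studies upper bounds on $K$. Section IV concludes.

## II. Preliminaries

A system is a nondeterministic finite-state automaton $G=(X,\Sigma,\delta,X_0)$ with a set $X_S\subseteq X$ of secret states. We write $X_{NS}=X\setminus X_S$, $n=|X|$, and $m=|X_{NS}|$, and assume that $X_0$ and $X_{NS}$ are nonempty. The events are divided into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$.

**Assumption 2.1.** No unobservable transition joins a secret state and a non-secret state, in either direction.

Under this assumption, all states visited between two consecutive observable events have the same status, so it suffices to record the last of them. We therefore replace $X_0$ and each $\delta(x,\sigma)$, $\sigma\in\Sigma_o$, by their unobservable reaches and delete $\Sigma_{uo}$. From now on $\Sigma=\Sigma_o$.

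A *path* on $w=\sigma_1\cdots\sigma_\ell$ is a sequence $x_0,\dots,x_\ell$ with $x_i\in\delta(x_{i-1},\sigma_i)$. It is a *run* if $x_0\in X_0$. The language $\mathcal L(G)$ consists of the words that have a run. The indices $0,\dots,\ell$ are called *instants*, and a run *clears* instant $i$ if $x_i\in X_{NS}$. The *window* of $w$ is
$$W_K(w)=\{i:\max(0,|w|-K)\le i\le |w|\}.$$

In this notation the notions of [2], [3], [6] read as follows.

- $G$ is *$K$-SO* if, whenever a run on $w$ is in a secret state at an instant $i\in W_K(w)$, some run on $w$ clears $i$.
- $G$ is *$K$-SSO* if, in the same situation, some run on $w$ clears all of $i,\dots,|w|$.
- $G$ is *Inf-SO* if it is $K$-SO for every $K$.

Relations on $X$ are composed from left to right. We write $AR$ for the image of a set $A$ under a relation $R$, $I$ for the identity, and $R^*$ for $\bigcup_{j\ge0}R^j$. Let $[w]$ be the set of pairs $(p,q)$ such that some path on $w$ leads from $p$ to $q$. The *transition monoid* $\mathcal M=\{[w]:w\in\Sigma^*\}$ has at most $2^{n^2}$ elements. Hence each of them is represented by a word of length less than $2^{n^2}$.

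## III. The gap between standard and strong $K$-step opacity

### A. Notions of alibi number and deniability

**Definition 3.1.** Let $w\in\mathcal L(G)$ and $K\in\mathbb N$. Let $c(w,K)$ be the least number of runs on $w$ that together clear every instant of $W_K(w)$, or $\infty$ if there are no such runs. Let
$$d(w,K)=\min_{\mu}\max_{\rho}\ \mu\{i:\rho\text{ clears }i\},\tag{1}$$
where $\mu$ ranges over probability distributions on $W_K(w)$ and $\rho$ over runs on $w$. The *alibi number* and the *deniability* of $G$ are
$$c_G(K)=\max_{w\in\mathcal L(G)}c(w,K),\qquad d_G(K)=\min_{w\in\mathcal L(G)}d(w,K).$$

Both $c(w,K)$ and $d(w,K)$ depend only on the state estimate at the first instant of the window and on the at most $K$ events that follow. So the extrema are attained, and they are computable for each $K$. Clearly $c_G$ is nondecreasing and $d_G$ is nonincreasing. By the minimax theorem,
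$$d(w,K)=\max_{\nu}\min_{i\in W_K(w)}\nu\{\rho:\rho\text{ clears }i\},\tag{2}$$
where $\nu$ ranges over probability distributions on the runs on $w$.

**Remark 3.1.** In (1), the intruder draws an instant from $\mu$ and claims that the state was secret at that instant. For an optimal $\mu$, the claim is wrong with probability at most $d(w,K)$, whichever run actually took place. Equation (2) gives a second reading. However positive probabilities are assigned to the initial states and transitions, after observing $w$ some instant of the window is secret with posterior probability at least $1-d(w,K)$.

**Theorem 3.1.** Let $G$ satisfy Assumption 2.1 and let $K\in\mathbb N$. With the convention $1/0=\infty$:

1. $1/d_G(K)\le c_G(K)\le m/d_G(K)$;
2. $G$ is $K$-SO $\iff c_G(K)<\infty\iff d_G(K)>0$;
3. $G$ is $K$-SSO $\iff c_G(K)=1\iff d_G(K)=1$.

*Proof.* 1) Fix $w$ and write $c=c(w,K)$ and $d=d(w,K)$. If $c<\infty$, the uniform distribution on $c$ runs that clear the window gives $d\ge1/c$ in (2).

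Conversely, let $d>0$ and let $\nu$ be optimal in (2). For each $i\in W_K(w)$, some non-secret state $z_i$ is occupied at instant $i$ with probability at least $d/m$. Form the acyclic network with vertices $(x,i)$, $0\le i\le|w|$, whose arcs are the transitions on the successive events of $w$. Join a source to $X_0\times\{0\}$, and join $X\times\{|w|\}$ to a sink. The source-to-sink paths are the runs on $w$.

The measure $(m/d)\nu$ defines a flow of value $m/d$ that sends at least one unit through each vertex $(z_i,i)$. A feasible minimum-flow problem with integer lower bounds has an integral optimal solution [18]. Such a solution decomposes into at most $m/d$ runs, and these visit every $(z_i,i)$. Thus $c\le m/d$. Taking extrema over $w$ proves the claim.

2) Every $w\in\mathcal L(G)$ has a run. So $K$-SO says exactly that every instant of every window is cleared by some run, that is, $c_G(K)<\infty$. The second equivalence follows from 1).

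3) If $c_G(K)=1$, then $G$ is $K$-SSO. Conversely, let $G$ be $K$-SSO, and choose a run on $w$ that clears the longest final interval of instants. If it failed to clear the window, applying $K$-SSO at its last secret instant would give a better run. Hence $c_G(K)=1$. Finally, $c_G(K)=1$ implies $d_G(K)=1$ by 1), and the converse follows by taking $\mu$ uniform in (1). ∎

**Example 3.1.** Let $T$ have the states *before*, *in*, and *after*. The first two are initial, and only *in* is non-secret. On every event, $T$ has the transitions
$$\textit{before}\to\textit{before},\quad \textit{before}\to\textit{in},\quad \textit{in}\to\textit{after},\quad \textit{after}\to\textit{after}.$$
A run clears at most one instant, which can be chosen freely. So $T$ is Inf-SO, $c_T(K)=K+1$, and $d_T(K)=1/(K+1)$.

**Remark 3.2.** Without Assumption 2.1, a run may visit both kinds of states between two observations. There are then two conventions, as in [9]: an instant is cleared if *all* states visited during it are non-secret, or if *at least one* is. In either case, record for each instant its last state and one bit saying whether it is cleared. This gives an automaton with $2n$ states and no unobservable events whose runs clear the same sets of instants. Hence the power law below holds under either convention, with $2n$ in place of $n$, for every system whose alibi numbers are all finite. The assumption serves only to make $K$-SO and $K$-SSO the two extremes of the same quantity.

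### B. Structure of pumping schemes

We encode an observation together with an accusation as one word. A *probed word* $\omega$ is a finite sequence of events and *probes*. Each probe carries a positive real weight and leaves the state unchanged, so $[\omega]$ is the relation of the underlying word of events. Let $N(\omega)$ be the number of probes and $M(\omega)$ their total weight.

The *gain* of a path on $\omega$ is the total weight of the probes at which it is in a non-secret state. Let $F_\omega(p,q)$ be the largest gain of a path from $p$ to $q$, and $0$ if there is no such path. Inequalities between functions on $X\times X$ are meant pointwise.

The following structure, which does not involve $K$, describes words built from one probe by nested repetition.

**Definition 3.2 (Pumping scheme).** A *scheme* of depth $h\ge0$ is a sequence $S=(U_i,Y_i,V_i)_{i=1}^h$ of triples of elements of $\mathcal M$. Put $R_0=I$ and $R_i=U_iR_{i-1}V_i$.

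- Level $i$ is *pumpable* if $U_iR_{i-1}Y_i=U_i$ and $Y_iR_{i-1}V_i=V_i$.
- A pair $(p,q)$ is *transient at level $i$* if $(q,p)\notin Y_i(R_{i-1}Y_i)^*$.
- A *thread* is a sequence $\tau=(p_i,q_i)_{i=0}^h$ with $p_0=q_0\in X_{NS}$, and with $(p_i,p_{i-1})\in U_i$ and $(q_{i-1},q_i)\in V_i$ for $1\le i\le h$. We write $E(\tau)$ for the set of levels $i$ at which $(p_{i-1},q_{i-1})$ is transient.
- A *multiplicity vector* is a vector $k\in[1,\infty)^h$ with $k_i=1$ at every level that is not pumpable.

For a multiplicity vector $k$, define
$$\Phi_{S,k}(p,q)=\max_{\tau:\,(p_h,q_h)=(p,q)}\ \prod_{i\in E(\tau)}k_i^{-1},$$
where the maximum of the empty set is $0$. Let $\Phi_i$ denote this function for the first $i$ levels. It vanishes outside $R_i$ and satisfies
$$\Phi_i(p,q)=\max_{(p,p')\in U_i,\ (q',q)\in V_i}\Phi_{i-1}(p',q')\,t_i(p',q'),\tag{3}$$
where $t_i(p',q')=1/k_i$ if $(p',q')$ is transient at level $i$, and $t_i(p',q')=1$ otherwise.

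We first show that every scheme describes an actual accusation.

**Lemma 3.1.** Let $S$ be a scheme of depth $h$, let $k$ be an integer multiplicity vector, and put $\Pi=\prod_ik_i$. There is a probed word $\omega$ with $\Pi$ probes of weight $1$ and at most $2h2^{n^2}\Pi$ events such that
$$[\omega]=R_h,\qquad F_\omega\le(n+1)^h\,\Pi\,\Phi_{S,k}.$$

*Proof.* Represent $U_i,Y_i,V_i$ by words $u_i,y_i,v_i$ of length less than $2^{n^2}$. Let $\omega_0$ be one probe of weight $1$, and let
$$\omega_i=u_i\,\omega_{i-1}\,(y_i\,\omega_{i-1})^{k_i-1}\,v_i.$$
We prove the claims for $\omega_i$ and $\Pi_i=k_1\cdots k_i$ by induction. The case $i=0$ is immediate. Either $k_i=1$ or level $i$ is pumpable, so $[\omega_i]=U_iR_{i-1}V_i=R_i$. The number $\ell_i$ of events satisfies $\ell_i\le k_i(\ell_{i-1}+2\cdot2^{n^2})$, which gives the length bound.

Consider a path on $\omega_i$ from $p$ to $q$. Suppose that it crosses the $j$th copy of $\omega_{i-1}$ from $p^j$ to $q^j$. Then
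$$(p,p^j)\in U_i(R_{i-1}Y_i)^{j-1}=U_i,\qquad (q^j,q)\in(Y_iR_{i-1})^{k_i-j}V_i=V_i.$$
If $p^j=p^{j'}$ for some $j'>j$, then $(p^j,q^j)$ is not transient at level $i$. Hence at most $n$ copies are crossed by transient pairs.

Put $g=(n+1)^{i-1}\Pi_{i-1}\Phi_i(p,q)$. By the induction hypothesis and (3), each of these copies contributes at most $k_ig$ to the gain, and each other copy contributes at most $g$. The total is at most $(n+1)k_ig$, as required. ∎

For the converse we need a measure on which to induct. The *rank* $\operatorname{rk}R$ of a relation $R$ is the largest $r$ for which there are sets $A_0,\dots,A_r\subseteq X$ with
$$A_0R\subsetneq A_1R\subsetneq\dots\subsetneq A_rR.$$
This is the height of the row lattice of the Boolean matrix $R$. We have $\operatorname{rk}R\le n$, and $\operatorname{rk}R\ge1$ if $R\ne\emptyset$.

Replacing $A_i$ by $A_0\cup\dots\cup A_i$, we may take the sets to be nested. If $r=\operatorname{rk}R\ge1$, maximality also lets us take $A_0=\emptyset$ and $A_r=X$. Moreover,
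$$\operatorname{rk}(URV)\le\operatorname{rk}R,\tag{4}$$
because nested sets $A_iUR$ with distinct images under $V$ are themselves distinct.

The next lemma is the key step. Among connecting relations of the least possible rank, a return that is possible through many copies of one is possible through a single copy of any other.

**Lemma 3.2.** Let $U,R,V,Y,Y'$ be relations on $X$ such that
$$URY=URY'=U,\qquad YRV=Y'RV=V,\qquad \operatorname{rk}Y=\operatorname{rk}Y'=\operatorname{rk}(URV).$$
If $p\in XU$, $(p,q)\in R$, and $(q,p)\in Y(RY)^*$, then $(q,p)\in Y'$.

*Proof.* Let $r$ be the common rank. It is positive because $Y\neq\emptyset$. Choose $\emptyset=A_0\subseteq\dots\subseteq A_r=X$ such that the sets $A_iURV$ increase strictly, and put $B_i=A_iU$. Then
$$\emptyset=B_0\subsetneq\dots\subsetneq B_r=XU,$$
and the sets $B_iRV$ are distinct. Fix $i$ with $p\in B_i\setminus B_{i-1}$.

Let $H\in\{Y,Y'\}$. Since $(B_jR)H=B_j$ for all $j$, the sets $B_j$ form a longest chain of images under $H$. The set
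$$C_H=(B_{i-1}R\cup\{q\})H=B_{i-1}\cup\{q\}H$$
is also an image under $H$. It lies between $B_{i-1}$ and $B_i$, because $q\in B_iR$. Therefore $C_H\in\{B_{i-1},B_i\}$.

If $C_Y=B_{i-1}$, then $p\in\{q\}Y(RY)^*\subseteq B_{i-1}(RY)^*=B_{i-1}$, a contradiction. So $C_Y=B_i$. Now
$$C_HRV=B_{i-1}RV\cup\{q\}V$$
does not depend on $H$, whereas $B_{i-1}RV\ne B_iRV$. Hence $C_{Y'}=B_i$ as well. Since $p\notin B_{i-1}$, we obtain $p\in\{q\}Y'$. ∎

We can now replace any accusation by a scheme of depth at most $n$. Put
$$Q=4(n^2+1)2^{3n^2}.$$

**Lemma 3.3.** Let $\omega$ be a probed word with $[\omega]\ne\emptyset$ and $M(\omega)>0$. There are a scheme $S$ of depth $h\le n+1-\operatorname{rk}[\omega]$ and a multiplicity vector $k$ such that
$$R_h=[\omega],\qquad \prod_ik_i\le Q^hN(\omega),\qquad \Phi_{S,k}\le Q^h\,\frac{F_\omega}{M(\omega)}.\tag{5}$$

*Proof.* A single probe satisfies (5) with the scheme of depth $0$. For general $\omega$ we use downward induction on $r=\operatorname{rk}[\omega]$. When $r=n$, the argument below does not invoke the induction hypothesis.

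*Step 1: Cutting the word.* By (4), every factor of $\omega$ has rank at least $r$. Repeatedly remove the shortest nonempty prefix of rank $r$, and call it a *block*. What finally remains is empty or has rank greater than $r$. Split each block into its last symbol and the part preceding that symbol.

This gives a factorization $\omega=\pi_1\cdots\pi_s$, with the remainder as its last piece. Each piece is empty, is a single symbol, or has rank greater than $r$. Any three consecutive pieces contain a whole block.

*Step 2: Selecting similar pieces.* The *type* of an index $j$ is
$$\big([\pi_1\cdots\pi_{j-1}],\ [\pi_j],\ [\pi_{j+1}\cdots\pi_s],\ j\bmod 4\big).$$
There are at most $4\cdot2^{3n^2}$ types. Choose a type whose pieces have the largest total weight, and let $U,R,V$ be its three relations. Let $J$ be the set of indices of this type with $M(\pi_j)>0$. Then $URV=[\omega]$ and
$$M_J:=\sum_{j\in J}M(\pi_j)\ge\frac{n^2+1}{Q}\,M(\omega).\tag{6}$$

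For $j<j'$ in $J$, let $Y_{jj'}=[\pi_{j+1}\cdots\pi_{j'-1}]$. Equality of types gives $URY_{jj'}=U$ and $Y_{jj'}RV=V$. The factor in question contains a block, so $\operatorname{rk}Y_{jj'}=r$ by (4). Let $Y$ be any one of these relations if $|J|\ge2$, and let $Y=I$ if $|J|=1$.

Suppose that $(p,p')\in U$, $(p',q')\in R$, and $(q',q)\in V$. Then
$$F_\omega(p,q)\ge F_{\pi_j}(p',q')\quad\text{for each }j\in J.\tag{7}$$
If also $(q',p')\in Y(RY)^*$, then
$$F_\omega(p,q)\ge\sum_{j\in J}F_{\pi_j}(p',q').\tag{8}$$
For $|J|=1$ this is (7). For $|J|\ge2$, Lemma 3.2 gives $(q',p')\in Y_{jj'}$ for all $j<j'$ in $J$. So one path from $p$ to $q$ can cross every piece of $J$ optimally from $p'$ to $q'$, returning to $p'$ in each gap.

*Step 3: Selecting one piece.* Consider the $n^2+1$ nonnegative functions on $J$ given by $j\mapsto N(\pi_j)$ and by $j\mapsto F_{\pi_j}(p',q')$ for $p',q'\in X$. We claim that some $j_0\in J$ satisfies
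$$\frac{f(j_0)}{M(\pi_{j_0})}\le(n^2+1)\,\frac{\sum_{j\in J}f(j)}{M_J}\tag{9}$$
for all these functions $f$. Normalize each nonzero $f$ to have sum $1$, and add the results. The function obtained has sum at most $n^2+1$ over $J$. So at some $j_0$ its value is at most $(n^2+1)M(\pi_{j_0})/M_J$, which proves (9).

*Step 4: Adding a level.* The piece $\pi_{j_0}$ has positive weight, so it is a single probe or has rank greater than $r$. It therefore satisfies (5) with a scheme of some depth $h-1\le n-r$. Append the level $(U,Y,V)$ with multiplicity
$$k_h=M_J/M(\pi_{j_0})\ge1.$$
This is permitted, since the level is pumpable if $|J|\ge2$, and $k_h=1$ if $|J|=1$. We have $R_h=URV=[\omega]$. By (9),
$$\prod_{i\le h}k_i\le Q^{h-1}N(\pi_{j_0})\frac{M_J}{M(\pi_{j_0})}\le Q^hN(\omega).$$

It remains to bound a nonzero term of (3) at level $h$. Such a term has $(p',q')\in R$. If this pair is transient, then by (7) the term is at most
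$$Q^{h-1}\frac{F_{\pi_{j_0}}(p',q')}{M(\pi_{j_0})\,k_h}\le Q^{h-1}\frac{F_\omega(p,q)}{M_J}.$$
Otherwise, by (9) and (8), it is at most
$$Q^{h-1}\frac{F_{\pi_{j_0}}(p',q')}{M(\pi_{j_0})}\le Q^{h-1}(n^2+1)\frac{F_\omega(p,q)}{M_J}.$$
By (6), both bounds are at most $Q^hF_\omega(p,q)/M(\omega)$. ∎

### C. Power law for the alibi number

Call a scheme *admissible* if $h\le n$ and $X_0R_h\ne\emptyset$. Call a thread *initial* if $p_h\in X_0$.

If $G$ is Inf-SO, every admissible scheme has an initial thread. Indeed, let $u_i$ and $v_i$ represent $U_i$ and $V_i$. The word $u_h\cdots u_1v_1\cdots v_h$ belongs to $\mathcal L(G)$, and a run that clears the instant $|u_h\cdots u_1|$ supplies the thread.

For an Inf-SO system we may thus define
$$\alpha(G)=\max_{S\text{ admissible}}\ \max_{\xi}\ \min_{\tau\text{ initial}}\ \sum_{i\in E(\tau)}\xi_i.\tag{10}$$
Here $\xi\in\mathbb R^h$ ranges over the *feasible* vectors: $\xi\ge0$, $\sum_i\xi_i\le1$, and $\xi_i=0$ at every level that is not pumpable.

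**Theorem 3.2.** Let $G$ be an Inf-SO system with $n$ states that satisfies Assumption 2.1. Then $\alpha=\alpha(G)$ is a rational number in $\{0\}\cup[1/n,1]$, and for all $K\in\mathbb N$,
$$C_1^{-1}(K+1)^\alpha\ \le\ \frac1{d_G(K)}\ \le\ c_G(K)\ \le\ C_2\,(K+1)^\alpha,$$
where $C_1=4n(2n+2)^n2^{n^2}=2^{O(n^2)}$ and $C_2=nQ^{2n}=2^{O(n^3)}$.

*Proof.* There are finitely many admissible schemes. For each of them, the inner problem in (10) is a linear program with integer data. So $\alpha$ is a rational number in $[0,1]$. If $\alpha>0$, then in an optimal scheme the set $E(\tau)$ of every initial thread contains a pumpable level. Putting $\xi_i=1/n$ at all pumpable levels shows that $\alpha\ge1/n$.

The middle inequality is part of Theorem 3.1. We prove the other two.

*Upper bound.* Let $w\in\mathcal L(G)$ and let $\mu$ be optimal in (1). Insert a probe of weight $\mu(i)$ at each instant $i$ with $\mu(i)>0$. The resulting word $\omega$ satisfies
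$$M(\omega)=1,\qquad N(\omega)\le K+1,\qquad d(w,K)=\max_{p\in X_0,\,q\in X}F_\omega(p,q).$$
Lemma 3.3 gives an admissible scheme and a multiplicity vector with $\Pi=\prod_ik_i\le Q^n(K+1)$.

Some initial thread satisfies $\prod_{i\in E(\tau)}k_i\le\Pi^\alpha$. This is trivial if $\Pi=1$, and otherwise follows from (10) with $\xi_i=\log k_i/\log\Pi$. By (5),
$$d(w,K)\ge Q^{-n}\Pi^{-\alpha}\ge Q^{-2n}(K+1)^{-\alpha}.$$
Theorem 3.1 now gives $c_G(K)\le nQ^{2n}(K+1)^\alpha$.

*Lower bound.* Put $L=2n2^{n^2}$. If $K<L$, the claim follows from $d_G(K)\le1$. Otherwise, take $S$ and $\xi$ optimal in (10), and set
$$k_i=\lfloor(K/L)^{\xi_i}\rfloor\ge\tfrac12(K/L)^{\xi_i}.$$
This is an integer multiplicity vector with $\prod_ik_i\le K/L$.

The probed word of Lemma 3.1 then has at most $K$ events. Its underlying word $w$ belongs to $\mathcal L(G)$, and all instants of $w$ lie in the window. Let $\mu$ be the distribution of the instant of a uniformly chosen probe. Then
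$$d(w,K)\le(n+1)^n\max_{\tau\text{ initial}}\prod_{i\in E(\tau)}k_i^{-1}\le(2n+2)^n(L/K)^\alpha\le C_1(K+1)^{-\alpha}.\qquad\blacksquare$$

Thus Inf-SO systems fall into two classes. If $\alpha=0$, then $2^{O(n^3)}$ runs suffice to clear every instant of any observation. If $\alpha>0$, then for every $K$ there is an observation after which the intruder can name a secret instant of the window with error probability $O(K^{-1/n})$. Intermediate growth of the alibi number, such as $\log K$, is impossible. The following procedure determines the class and the exponent.

---

**Algorithm 1.** Computation of $\alpha(G)$

**Input:** An Inf-SO system $G$ satisfying Assumption 2.1.
**Output:** $\alpha(G)$.

1. Set $\alpha:=0$.
2. For each sequence $S$ of at most $n$ triples of relations on $X$:
   - Skip $S$ unless all its relations belong to $\mathcal M$ and $X_0R_h\ne\emptyset$.
   - For each feasible $\xi$ whose entries are fractions with a common denominator at most $(n+1)!$, enumerate the initial threads and set $\alpha:=\max\{\alpha,\ \min_\tau\sum_{i\in E(\tau)}\xi_i\}$.
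3. Return $\alpha$.

---

**Corollary 3.1.** For Inf-SO systems satisfying Assumption 2.1, Algorithm 1 computes $\alpha(G)$ in polynomial space. Deciding whether such a system has $\alpha(G)=0$ is PSPACE-complete.

*Proof.* For a fixed scheme, (10) maximizes $t$ over feasible $\xi$, subject to $0\le t\le\sum_{i\in E(\tau)}\xi_i$ for all initial threads. These constraints define a polytope in at most $n+1$ variables, with coefficients in $\{0,\pm1\}$. By Cramer's rule, each vertex has a common denominator at most $(n+1)!$. So the algorithm is correct.

Every enumerated object has polynomial size. Membership in $\mathcal M$ is tested by guessing a word event by event while storing only its relation. By Savitch's theorem, this can be done deterministically in polynomial space.

For hardness, we use the fact that deciding $\mathcal L(A)=\Sigma^*$ is PSPACE-complete for nondeterministic automata $A$ in which all states are accepting [19]. Declare all states of $A$ non-secret, and let $G$ be the disjoint union of $A$ and the automaton $T$ of Example 3.1. Then $G$ is Inf-SO. If $\mathcal L(A)=\Sigma^*$, then $c_G(K)=1$ for all $K$, so $\alpha(G)=0$. If $w\notin\mathcal L(A)$, then every run on an extension of $w$ lies in $T$. In that case $c_G(K)=K+1$ and $\alpha(G)=1$. ∎

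We next show that Theorem 3.2 describes the possible exponents exactly. The exponent $0$ is attained by any system without secret states.

**Theorem 3.3.** For all integers $1\le a\le b$, there is an Inf-SO system $G_{a,b}$ with $b3^a$ states and $b$ events, all observable, such that
$$d_{G_{a,b}}(K)\ge(K+1)^{-a/b}\quad\text{for all }K,$$
with equality whenever $K+1$ is a $b$th power. Hence $\alpha(G_{a,b})=a/b$. In particular, $G_{1,b}$ has $n=3b$ states and exponent $3/n$.

*Proof.* Let $\Sigma=\{1,\dots,b\}$. Let $T_i$ have the states and initial states of $T$. It stays in its state on events smaller than $i$, and it moves as $T$ does on event $i$. On events larger than $i$, it moves from any state to either *before* or *in*.

For $1\le j\le b$, let $E_j=\{j,\dots,j+a-1\}$, read cyclically in $\{1,\dots,b\}$. Each $i$ belongs to $E_j$ for exactly $a$ indices $j$. Let $G_{a,b}$ be the disjoint union, over $j$, of the synchronous products $\prod_{i\in E_j}T_i$. A state is non-secret if all its components are *in*.

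A word determines a tree. Its nodes of level $i$ are the maximal intervals of instants in which consecutive instants are separated by events at most $i$. The leaves, at level $0$, are the instants, and the root has level $b$. A run of $T_i$ chooses at most one child of each node of level $i$, freely and independently. It is in the state *in* exactly during the chosen children.

Fix a distribution $\mu$ on the window. For a node $v$, let $M_v$ be its weight under $\mu$ and $N_v$ its number of instants in the window. At a leaf, put $f_j(v)=M_v$. At a node of level $i\ge1$, let $f_j(v)$ be the maximum of $f_j$ over the children if $i\in E_j$, and the sum otherwise. Then $f_j(\text{root})$ is the largest weight cleared by a run of the $j$th product. We claim that
$$M_v\le N_v^{a/b}\prod_{j=1}^bf_j(v)^{1/b}.\tag{11}$$
This is clear at the leaves. At a node $v$ of level $i$ with children $u$, induction gives
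$$M_v=\sum_uM_u\le\prod_{j:\,i\in E_j}f_j(v)^{1/b}\ \sum_uN_u^{a/b}\prod_{j:\,i\notin E_j}f_j(u)^{1/b}.$$
The exponents inside the last sum add up to $a/b+(b-a)/b=1$. Hölder's inequality therefore yields (11).

At the root, (11) gives $\max_jf_j(\text{root})\ge(K+1)^{-a/b}$. This proves the inequality, and Inf-SO follows from Theorem 3.1.

If $K+1=k^b$, define $w_0=\epsilon$ and $w_i=w_{i-1}(i\,w_{i-1})^{k-1}$. Then $|w_b|=K$, and the tree of $w_b$ is the complete $k$-ary tree. For uniform $\mu$, every $f_j(\text{root})$ equals $k^{b-a}/k^b=(K+1)^{-a/b}$. ∎

**Example 3.2.** The six-state system $G_{1,2}$ has alibi number $\Theta(\sqrt K)$. The instants of the word $w_2$ above form a $k\times k$ array. A run can clear one whole row, or one instant in every row. It can never clear more than $k$ of the $k^2$ instants.

**Example 3.3.** A bounded alibi number can be exponential in $n$. Take $T$ over $\{1,\dots,b\}$, and add an event $\#$ and non-secret states $s,s_1,\dots,s_b,f,g$, with $s$ initial. The states $s$ and $f$ have self-loops on $1,\dots,b$. For each $i$, add $s\xrightarrow{i}s_i\xrightarrow{i}f$, with self-loops at $s_i$ on the events smaller than $i$. The event $\#$ leads to $g$ from $f$ and from each state of $T$, and $g$ has no outgoing transitions.

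A word without $\#$ is cleared by the run that stays in $s$. A word $v\#$ is cleared by a run through $f$ if $v$ contains two equal events with only smaller events between them. Otherwise, each of the instants $0,\dots,|v|$ needs its own run of $T$. In that case, the largest event of every nonempty factor of $v$ occurs only once in that factor. By induction on $b$, the longest such $v$ has length $2^b-1$. Hence $\sup_Kc_G(K)=2^b=2^{n-6}$.

### D. Upper bounds on $K$ between the two notions

By Theorem 3.1, the bounds of [6] and [7] reduce each of the conditions "$d_G(K)=1$ for all $K$" and "$d_G(K)>0$ for all $K$" to a single value of $K$. In particular, [6, Corollary 3.1] implies that an $n$-state system is $K$-SSO for all $K$ if it is $(n2^n)$-SSO. This extends to any fixed number of runs.

**Corollary 3.2.** Let $G$ satisfy Assumption 2.1 and let $r\ge1$ be an integer. Then $c_G(K)\le r$ for all $K$ if and only if $c_G(n^r2^{n^r})\le r$. Moreover, $\sup_Kc_G(K)$ is computable.

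*Proof.* Let $G^r$ be the synchronous product of $r$ copies of $G$, with secret set $X_S^r$. Its runs on $w$ are the $r$-tuples of runs of $G$ on $w$, and a tuple clears an instant exactly when one of its members does. By Theorem 3.1, $c_G(K)\le r$ if and only if $G^r$ is $K$-SSO. The first claim now follows from the bound just quoted.

The supremum is finite exactly when $G$ is Inf-SO and $\alpha(G)=0$, and both conditions are decidable. In that case, test $r=1,2,\dots$ in turn. ∎

One might expect the same for thresholds on $d_G(K)$, since $1/d_G(K)$ and $c_G(K)$ are within a factor $m$ of each other. We show that this fails.

We use the following classical result [20], [21]. Given a probabilistic finite automaton with rational transition probabilities and a rational $\lambda\in[0,1]$, it is undecidable whether some word is accepted with probability greater than $\lambda$. A related threshold problem, on resolving nondeterminism at random, is shown undecidable in [22]. In our setting the distribution $\nu$ in (2) is arbitrary and may depend on the whole observation. The secret states alone must force it to simulate the probabilistic automaton.

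**Theorem 3.4.** Fix a rational $\theta\in(0,1)$. It is undecidable whether a given system $G$ satisfies $d_G(K)\ge\theta$ for all $K$. This remains so for Inf-SO systems that have no unobservable events and satisfy $\alpha(G)=0$.

*Proof.* Take a probabilistic automaton with state set $Z$, alphabet $\Gamma$, initial state $z_0$, accepting set $Z_f$, and stochastic matrices $P_\sigma$. Let $\Pr(v)$ be the probability that it accepts $v$. Put
$$\eta=\tfrac12\min\{\theta,1-\theta\},\qquad o(z)=\theta+\eta\,\big(\lambda-\mathbf 1_{Z_f}(z)\big)\in(0,1).$$
Let $D$ be a common denominator of $\theta$, the numbers $o(z)$, and all transition probabilities. Choose a map $\Delta:Z\times\Gamma\times\{1,\dots,D\}\to Z$ such that $\Delta(z,\sigma,e)=z'$ for exactly $D\,P_\sigma(z,z')$ values of $e$. We think of $e$ as the outcome of a die.

Let $\chi_1,\dots,\chi_s$ list all maps that assign to each $z\in Z$ a subset of $\{1,\dots,D\}$ of size $\theta D$. Let $\chi_{s+1}(z)=\{1,\dots,D\,o(z)\}$. The system $G$ has the events $\Gamma\cup\{\#\}$, where $\#\notin\Gamma$, and is defined as follows.

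- The states are the triples $(z,e,j)$ with $z\in Z$, $1\le e\le D$, and $1\le j\le s+1$.
- The state $(z,e,j)$ is non-secret if and only if $e\in\chi_j(z)$.
- The initial states are $(z_0,e,1)$ for all $e$.
- For $j\le s$, there is a transition $(z,e,j)\xrightarrow{\#}(z,e,j+1)$.
- For $\sigma\in\Gamma$ and every $e'$, there is a transition $(z,e,s+1)\xrightarrow{\sigma}(\Delta(z,\sigma,e),e',1)$.

The language of $G$ consists of the prefixes of the words
$$w_v=\#^s\sigma_1\#^s\cdots\sigma_\ell\#^s,\qquad v=\sigma_1\cdots\sigma_\ell\in\Gamma^*.$$
The instants of $w_v$ form rounds $0,\dots,\ell$ of $s+1$ instants each. A run is a choice of one die outcome per round. We show that $d_G(K)\ge\theta$ for all $K$ if and only if $\Pr(v)\le\lambda$ for all $v$.

$(\Leftarrow)$ Choose the outcomes independently and uniformly. Each of the first $s$ instants of a round is cleared with probability $\theta$. The last instant of round $i$ is cleared with probability
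$$\theta+\eta\,\big(\lambda-\Pr(\sigma_1\cdots\sigma_i)\big).\tag{12}$$
If no word is accepted with probability greater than $\lambda$, then (2) gives $d_G(K)\ge\theta$ for all $K$. Note also that (12) is always at least $\theta/2$. So in every instance $G$ is Inf-SO and $\alpha(G)=0$.

$(\Rightarrow)$ Fix $v$ and put $K=|w_v|$. By (2), some distribution $\nu$ on the runs on $w_v$ clears every instant with probability at least $\theta$. Let $\nu_i(z,e)$ be the probability that the first two state components in round $i$ are $(z,e)$. For $1\le j\le s$,
$$\sum_{z\in Z}\ \sum_{e\in\chi_j(z)}\nu_i(z,e)\ge\theta.\tag{13}$$
Each pair $(z,e)$ occurs in exactly a fraction $\theta$ of these $s$ sums. Their average is thus $\theta$, and every inequality in (13) is an equality.

Fix $z$ and $e\ne e'$. Since $0<\theta D<D$, two of the maps $\chi_1,\dots,\chi_s$ differ only by exchanging $e$ for $e'$ in the set assigned to $z$. Subtracting their equalities gives $\nu_i(z,e)=\nu_i(z,e')$.

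Hence, in every round, the die is uniform conditionally on $z$. By induction on $i$, the distribution of $z$ in round $i$ is that of the probabilistic automaton after reading $\sigma_1\cdots\sigma_i$. The last instant of $w_v$ is therefore cleared with probability (12) for $i=\ell$. This probability is at least $\theta$, so $\Pr(v)\le\lambda$. ∎

**Corollary 3.3.** Fix a rational $\theta\in(0,1)$. There is no computable function $B$ such that, for every system $G$, the inequality $d_G(B(G))\ge\theta$ implies $d_G(K)\ge\theta$ for all $K$.

*Proof.* The value $d_G(B(G))$ would be computable. Comparing it with $\theta$ would decide the problem of Theorem 3.4. ∎

## IV. Concluding remarks

For systems whose unobservable transitions preserve secrecy status, standard and strong $K$-step opacity are the two extremes of one quantity. Both extremes stop depending on $K$ after exponentially many steps, but the quantity itself need not. For Inf-SO systems, the alibi number is $\Theta(K^\alpha)$ and the deniability is $\Theta(K^{-\alpha})$, with a rational exponent that is computable in polynomial space. For every rational $\theta$ strictly between $0$ and $1$, the requirement $d_G(K)\ge\theta$ admits no computable upper bound on $K$.

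Two questions are left open. The largest bounded alibi number of an $n$-state system lies between $2^{n-6}$ and $2^{O(n^3)}$, and we have not determined its order. It would also be useful to synthesize supervisors that enforce $\alpha=0$. This requirement is weaker than $K$-SSO for all $K$, and it still keeps the intruder's error probability bounded away from zero.
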